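# When do short numbers suffice for a dynamic program to yield an FPTAS?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Woeginger proved that every DP-benevolent optimization problem has a fully polynomial time approximation scheme (FPTAS). When the transitions are polynomials, his tests for benevolence require non-negative coefficients and bounded weighted degrees. We prove a theorem that contains his and lifts these requirements. It concerns deterministic dynamic programs with a fixed number of integer coordinates and polynomially many decisions per phase, in which all numbers, including intermediate results, have polynomial length.

Every such program that is built from $+,\times,\min,\max$ has an FPTAS. For the maximization of a non-negative objective, so does every such program that is built from $+,-,\times$, even if its degree grows exponentially. Both statements allow one hard monotone resource constraint. For programs without constraints, and assuming $\mathcal P\ne\mathcal{NP}$, we determine exactly which subsets of the five operations that contain $+$ guarantee an FPTAS.

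**Keywords:** Approximation scheme; FPTAS; dynamic programming; arithmetic circuit; Hilbert function.

## 1 Introduction

Consider an optimization problem with a non-negative objective function. A *fully polynomial time approximation scheme* (FPTAS) receives an instance $I$ and a number $0<\varepsilon\le1$. It returns a feasible solution whose value is within a factor $1+\varepsilon$ of the optimum, and its running time is polynomial in $1/\varepsilon$ and in the encoding length $|I|$. Since the work of Ibarra & Kim [18], a standard way to build an FPTAS has been to run an exact dynamic program and to discard states that are close to other states.

Woeginger [24] turned this method into a general theorem. His *DP-benevolent* problems have dynamic programs whose states are vectors of fixed dimension. Closeness is measured by the ratios of corresponding coordinates, with tolerances given by a *degree-vector*. Up to dominance, no transition may move close states further apart. For polynomial transitions he gives two tests (Lemmas 5.1 and 7.1 in [24]), and both make two demands.

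- *The sign condition.* All coefficients of the transitions and of the objective are non-negative.
- *The degree condition.* If coordinate $j$ is given weight $d_j$, then component $\ell$ of every transition has weighted degree at most $d_\ell$. Weight zero is reserved for coordinates that take polynomially many values.

Both demands look unavoidable, since a subtraction can destroy all relative precision and a multiplication can double the relative error.

Later frameworks have gone in other directions. Halman, Klabjan, Li, Orlin & Simchi-Levi [12] treat stochastic dynamic programs with a scalar state and monotone or convex costs. Alon & Halman [1, 2] simplify the monotone case and obtain strongly polynomial schemes. Halman & Nannicini [13] allow multidimensional actions, again with a scalar state. Mittal & Schulz [20] optimize monotone combinations of a fixed number of linear objectives. Doerr et al. [9] show that evolutionary algorithms give randomized schemes under Woeginger's conditions. Polynomial objectives with arbitrary signs are handled by De Loera, Hemmecke, Köppe & Weismantel [7, 8] and by Hildebrand [16]. There, however, the feasible set consists of the integer points of a polytope of fixed dimension, and not of the states that a dynamic program can reach.

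In this paper we define *DP-tolerant* problems, which include all DP-benevolent problems, and we extend Woeginger's theorem to them (Theorem 3.3). The extension rests on one of his technical assumptions, namely that the numbers in the dynamic program have polynomial length. Under these technical assumptions, applied also to intermediate results, we obtain the following.

1. The degree condition can be dropped. Transitions and objective may be arbitrary expressions in $+,\times,\min,\max$ over the non-negative integers (Theorem 5.2).
2. In maximization problems with a non-negative objective, the sign condition can be dropped as well. Transitions may be arbitrary integer polynomials (Theorem 5.3). Such coordinates may be attached to any DP-benevolent program, provided that the two parts are updated separately and feasibility is decided in the benevolent part.
3. When a polynomial in such coordinates is minimized, the error can be made at most $\varepsilon$ times the range of the objective values. A multiplicative guarantee is impossible in general unless $\mathcal P=\mathcal{NP}$.

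We also make progress on two points left open in Section 9 of [24]. For polynomial maximization without feasibility tests, we allow exponentially many decisions per phase (Theorem 7.1). And we give a formal reason why completion time variance has an FPTAS while a similar variant of the partition problem has none (Section 6.3). Our results do not cover stochastic programs, so they are incomparable with [1, 12, 13].

The main new tool is Theorem 4.1. It says that an arithmetic circuit with a fixed number of inputs, whose numbers have at most $L$ bits on a set of integer points, agrees on that set with a polynomial of degree $L^{O(1)}$. Its proof plays the size of integers against their divisibility. This idea comes from the determinant method of Bombieri & Pila [4] and its $p$-adic form due to Heath-Brown [14]. Our rule for discarding states combines the online selection rule of Woodruff & Yasuda [25] with the passage to high powers used by Barvinok [3]. Estimating a maximum by a high moment, as in Theorem 7.1, follows [7].

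**Organization of the paper.** Section 2 fixes notation and quotes three facts from algebraic geometry. Section 3 states the main result, and Section 4 proves it. Section 5 describes two classes of problems for which tolerance is automatic, and Section 6 gives examples. Section 7 examines which assumptions can be removed, and Section 8 concludes. One technical lemma is proved in Appendix A.

## 2 Notation and algebraic tools

We write $\mathbb N=\{0,1,2,\dots\}$, and $\log$ has base two. We often use that $2^x\le 1+x$ for $0\le x\le1$. A *quasi-linear order* is a reflexive and transitive relation under which any two elements are comparable.

Let $\mathcal O\subseteq\{+,-,\times,\min,\max\}$. An *$\mathcal O$-circuit* is a sequence of gates, some of which are marked as outputs. A gate is an input variable, a constant from $\mathbb N$ written in binary, or an operation from $\mathcal O$ applied to two earlier gates. The circuit is a *ring circuit* if it uses only $+,-,\times$, and it is *subtraction-free* if it does not use $-$. We identify a gate of a ring circuit with the integer polynomial that it computes. A circuit is *$L$-short* at an integer point $y$ if all entries of $y$ and all gate values at $y$ have absolute value at most $2^L$.

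For an algebraic set $W\subseteq\mathbb C^v$, let $\deg W$ be the sum of the degrees of its irreducible components. For any set $B\subseteq \mathbb C^v$, let $h_B(t)$ be the dimension of the space of functions on $B$ that are given by complex polynomials of total degree at most $t$.

**Proposition 2.1**

*(i) If $W$ is an algebraic set and $Q\neq0$ is a polynomial of degree at most $e$, then $\deg(W\cap\{Q=0\})\le e\deg W$.*

*(ii) Let $V$ be an irreducible algebraic set of dimension $r$, and let $t\ge1$. Then $h_V(t)\le (t+1)^r\deg V$. If $\deg V>t$, then $h_V(t)\ge\binom{t+r+1}{r+1}$.*

*(iii) For every $v$ there is an integer $\kappa\ge1$ such that the vanishing ideal of every non-empty algebraic set $W\subseteq\mathbb C^v$ has a lexicographic Gröbner basis whose elements have degree at most $(1+\deg W)^\kappa$.* ∎

Statement (i) is Bézout's inequality in the form of Heintz [15, Theorem 1]. In (ii), the upper bound follows from Chardin's bound $\binom{t+r}{r}\deg V$ [6]. The lower bound is due to Nesterenko; see Sombra [22, Theorem 2.4]. Both are applied to the projective closure of $V$.

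Statement (iii) combines two results. For a fixed number of variables, Hoa [17] bounds the regularity of a homogeneous radical ideal, and hence the degrees of its generators, by a polynomial in its arithmetic degree. For the projective closure of $W$, the arithmetic degree is $\deg W$. Dubé [10] shows that an ideal in $v$ variables generated in degree at most $d$ has, for every monomial order, a Gröbner basis of degree at most $2(d^2/2+d)^{2^{v-1}}$.

These facts are needed only in the analysis. Our algorithms do not compute with algebraic sets.

## 3 Formulation of the main result

**Definition 3.1** *(States and decisions)*
*Let $\beta,\gamma\in\mathbb N$ be constants of the problem. A state is a pair $(S,Y)$, consisting of a* core *$S\in\mathbb N^\beta$ and a vector $Y\in\mathbb Z^\gamma$ of* registers*. An instance determines a set $\mathcal S_0$ of initial states and non-empty finite sets $\mathcal A_1,\dots,\mathcal A_n$ of decisions. Every decision $a$ comes with*

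- *a transition $F_a:\mathbb N^\beta\to\mathbb N^\beta$ for the core,*
- *a test $H_a:\mathbb N^\beta\to\mathbb R$,*
- *a transition $R_a:\mathbb Z^\gamma\to\mathbb Z^\gamma$ for the registers, given by a ring circuit.*

*The decision $a$ is* admissible *at $(S,Y)$ if $H_a(S)\le0$.*

**Definition 3.2** *(State spaces and objective)*
*For $k=1,\dots,n$ let*
$$\mathcal S_k=\{(F_a(S),R_a(Y)):\ (S,Y)\in\mathcal S_{k-1},\ a\in\mathcal A_k,\ H_a(S)\le0\}.$$
*We assume $\mathcal S_n\neq\emptyset$. The instance also determines an integer-valued function $G$ on the states. The problem is to minimize or to maximize $G$ over $\mathcal S_n$, and the two extreme values are denoted by $G_{\min}$ and $G_{\max}$.*

A *run* is an initial state together with a sequence of admissible decisions, one for each phase. We write $\mathcal C$ for the set of cores and $\mathcal Y$ for the set of register vectors that occur in $\mathcal S_n$.

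As in [24], cores are compared by means of a partial order $\preceq_{dom}$, a quasi-linear order $\preceq_{qua}$, and a degree-vector $D=[d_1,\dots,d_\beta]$. We additionally allow the entry $\infty$, so $D\in(\mathbb N\cup\{\infty\})^\beta$. For $\Delta>1$, the cores $S$ and $S'$ are *$[D,\Delta]$-close* if for every $\ell$
$$
\begin{aligned}
&s'_\ell\le\Delta^{d_\ell}s_\ell\ \text{ and }\ s_\ell\le\Delta^{d_\ell}s'_\ell &&\text{when } d_\ell<\infty,\\
&s'_\ell\le (s_\ell)^{\Delta}\ \text{ and }\ s_\ell\le (s'_\ell)^{\Delta} &&\text{when } d_\ell=\infty.
\end{aligned}
$$
We write $S\sqsubseteq_\Delta S'$ if $S\preceq_{dom}S'$, or if $S$ and $S'$ are $[D,\Delta]$-close and $S\preceq_{qua}S'$. There is no notion of closeness for the registers.

In the following conditions, $L$ is a positive integer given by a fixed polynomial in $|I|$. The first three conditions are required for all $1<\Delta\le2$.

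**Condition T.1** *(Transitions of the core)*
*If $S\sqsubseteq_\Delta S'$, then $F_a(S)\sqsubseteq_\Delta F_a(S')$ for every decision $a$.*

**Condition T.2** *(Tests)*
*If $S\sqsubseteq_\Delta S'$ and $H_a(S)\le0$, then $H_a(S')\le0$.*

**Condition T.3** *(Objective)*

*(i) Let $S,S'\in\mathcal C$ with $S\sqsubseteq_\Delta S'$, and let $Y\in\mathcal Y$. Then $G(S',Y)\ge\Delta^{-L}G(S,Y)$ in a maximization problem, and $G(S',Y)\le\Delta^{L}G(S,Y)$ in a minimization problem.*

*(ii) For all $S\in\mathcal C$ and $Y\in\mathcal Y$ there is a real polynomial $P$ of degree at most $L$ such that $|P(Y)|=G(S,Y)$, and $|P(Y')|\le G(S,Y')$ for all $Y'\in\mathcal Y$.*

Part (ii) holds, for example, if $G(S,\cdot)$ is the absolute value of a polynomial of degree at most $L$, or a norm of a vector of such polynomials. For $\gamma=0$ it only says that $G$ is non-negative.

**Condition T.4** *(Effectiveness and short numbers)*

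*(i) The set $\mathcal S_0$, the sets $\mathcal A_1,\dots,\mathcal A_n$, and the circuits $R_a$ can be listed in polynomial time. On the states in $\mathcal S_0,\dots,\mathcal S_n$, the tests, the admissible transitions $F_a$, and the order $\preceq_{qua}$ can be evaluated in polynomial time. The same holds for $G$ on $\mathcal S_n$.*

*(ii) All entries of these states have absolute value at most $2^L$. If $a\in\mathcal A_k$ is admissible at $(S,Y)\in\mathcal S_{k-1}$, then the circuit $R_a$ is $L$-short at $Y$.*

*(iii) A core coordinate with $d_\ell=0$ takes at most $L$ different values in these states.*

Suppose that the $R_a$ are given as lists of monomials of polynomially bounded degree. Then the second sentence of (ii) follows from the first, after $L$ is enlarged.

We call a problem *DP-tolerant* if it has a formulation as in Definitions 3.1 and 3.2 that satisfies Conditions T.1–T.4 for some $\preceq_{dom}$, $\preceq_{qua}$, $D$ and $L$.

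**Theorem 3.3** *(Main result on DP-tolerant problems)*

*(i) Every DP-tolerant maximization problem has an FPTAS.*

*(ii) Every DP-tolerant minimization problem with $\gamma=0$ has an FPTAS.*

*(iii) Assume Conditions T.1, T.2 and T.4. Let $G$ be a polynomial of degree at most $L$ in the registers alone, of arbitrary sign. Then a run of value at most $G_{\min}+\varepsilon(G_{\max}-G_{\min})$ can be found in time polynomial in $|I|$ and $1/\varepsilon$.*

Theorem 3.5 of [24] is a special case. Given a DP-benevolent problem, take $\gamma=0$, and let the decisions of phase $k$ be the mappings $F(X_k,\cdot)$ of [24]. His Conditions C.1, C.2, C.3 and C.4 then imply T.1, T.2, T.3 and T.4, respectively. In this special case there are no registers, $D$ has no infinite entry, and the exponent in T.3(i) can be taken to be a constant.

## 4 Proof of the main result

Conditions T.1–T.4 remain true when $L$ is enlarged. We may therefore assume that $L\ge\gamma+1$ and that $|\mathcal S_0|\prod_k|\mathcal A_k|\le2^L$. In particular, $|\mathcal S_k|\le 2^L$ for all $k$.

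### 4.1 Short numbers force low degree

**Theorem 4.1** *For every $\gamma\ge1$ there is an integer $c$ with the following property. Let $L\ge\gamma+1$ be an integer, and let a ring circuit with $\gamma$ inputs be $L$-short at every point of a set $A\subseteq\mathbb Z^\gamma$. Then every gate agrees on $A$ with a real polynomial of degree at most $L^c$.*

The bound does not depend on the number of gates. As an illustration, start with two $3\times3$ matrices $U,V$ and alternate the assignments $U:=UV$ and $V:=VU$. The degrees in the 18 initial entries grow like the Fibonacci numbers. If $U$ and $V$ are upper triangular with unit diagonal, however, the lengths of the numbers grow only linearly, and on such pairs all entries are indeed polynomials of degree at most two. Theorem 4.1 says that short numbers always have an explanation of this kind.

The proof uses four lemmas. We write $y=(y_1,\dots,y_\gamma)$.

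**Lemma 4.2** *Let $K\ge1$. For every $f\in\mathbb Z[y]$ there is an $\bar f\in\mathbb Z[y]$, of degree less than $2K$ in each variable, such that $f\equiv\bar f\pmod{2^K}$ at every point of $\mathbb Z^\gamma$.*

**Proof.** The monic polynomial $(y_i^2-y_i)^K$ is divisible by $2^K$ at every integer. Divide $f$ by these polynomials for $i=1,\dots,\gamma$, and keep the remainder. ∎

**Lemma 4.3** *Let $B\subseteq\mathbb Z^\gamma$ be finite, let $M\ge1$ be an integer, and let $N\le2^M$. Suppose that $g_1,\dots,g_N\in\mathbb Z[y]$ are linearly independent as functions on $B$, and that $|g_i|\le2^M$ on $B$. Then $N\le2h_B(8\gamma M)$.*

**Proof.** Put $K=4M$. Consider the $2^{2MN}$ functions $\sum_i c_ig_i$ on $B$ with integer coefficients $0\le c_i<2^{2M}$. The difference of two of them is not identically zero, and its absolute value is everywhere less than $N\cdot2^{2M}\cdot2^M\le2^K$. Hence these functions are pairwise incongruent modulo $2^K$.

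Let $\Lambda\subseteq\mathbb Z^B$ be the group of restrictions to $B$ of the integer polynomials of degree at most $2\gamma K=8\gamma M$. It is free of rank $h=h_B(8\gamma M)$. So its members fall into at most $|\Lambda/2^K\Lambda|=2^{Kh}$ classes modulo $2^K$. By Lemma 4.2, each of our functions is congruent to a member of $\Lambda$. Thus $2MN\le Kh=4Mh$. ∎

For an algebraic set $W\subseteq\mathbb C^\gamma$ and a polynomial $f$, let
$$\Gamma(W,f)=\{(y,f(y)):y\in W\}\subseteq\mathbb C^{\gamma+1}$$
be the graph of $f$ over $W$. This is an algebraic set isomorphic to $W$. We call its last coordinate $z$, and we let $\kappa$ be the constant of Proposition 2.1(iii) for $v=\gamma+1$.

**Lemma 4.4** *If $W\ne\emptyset$, then $f$ agrees on $W$ with a complex polynomial of degree at most $(1+\deg\Gamma(W,f))^\kappa$.*

**Proof.** Use a lexicographic order in which $z$ is the largest variable. Take the Gröbner basis of Proposition 2.1(iii) for the vanishing ideal of $\Gamma(W,f)$. This ideal contains $z-f(y)$, whose leading monomial is $z$. So the leading monomial of some basis element divides $z$. It cannot be $1$, because the graph is non-empty. After scaling, this basis element has the form $z-f^*(y)$, and $f^*$ is the required polynomial. ∎

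Now fix $L$, the circuit, and the set $A$ of Theorem 4.1. The set $A$ is finite, and we may assume that it is non-empty. For integers $\delta\ge1$ define
$$t(\delta)=2(\gamma+1)!\,(9\gamma L)^\gamma\,\delta,\qquad E(\delta)=(1+t(\delta))^\kappa,\qquad e(\delta)=2E(\delta)\,t(\delta).\tag{1}$$
Call an irreducible algebraic set $V\subseteq\mathbb C^\gamma$ *filled* if every complex polynomial of degree at most $e(\deg V)$ that vanishes on $A\cap V$ vanishes on all of $V$.

**Lemma 4.5** *If $V$ is filled, then $\deg\Gamma(V,f)\le t(\deg V)$ for every gate $f$.*

**Proof.** Let $\delta=\deg V$, $r=\dim V$ and $B=A\cap V$. Abbreviate $t=t(\delta)$ and $E=E(\delta)$. We use induction along the circuit.

First we note that $f$ agrees on $V$ with a polynomial $f^*$ of degree at most $2E$. This is clear for variables and constants. Any other gate is the sum, difference or product of two earlier gates. By the induction hypothesis and Lemma 4.4, each of these agrees on $V$ with a polynomial of degree at most $E$.

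The graph $\Gamma=\Gamma(V,f)$ is irreducible of dimension $r$. Put $N=h_\Gamma(t)$, and choose monomials $\mu_1,\dots,\mu_N$ in $(y,z)$ of degree at most $t$ that are linearly independent on $\Gamma$. Let $g_i(y)=\mu_i(y,f(y))\in\mathbb Z[y]$.

We claim that the $g_i$ are linearly independent on $B$. Suppose that $\sum_ic_ig_i$ vanishes on $B$. Then so does the polynomial $\sum_ic_i\mu_i(y,f^*(y))$, whose degree is at most $2Et=e(\delta)$. Since $V$ is filled, this polynomial vanishes on $V$. Hence $\sum_ic_i\mu_i$ vanishes on $\Gamma$, and all $c_i$ are zero.

Since the circuit is $L$-short on $B$, we have $|g_i|\le2^{Lt}$ on $B$. Moreover, $N\le(t+1)^{\gamma+1}\le2^{Lt}$. Lemma 4.3 with $M=Lt$ and the upper bound in Proposition 2.1(ii) give
$$h_\Gamma(t)\le2h_B(8\gamma Lt)\le2h_V(8\gamma Lt)\le2\delta(9\gamma Lt)^r\le\frac{t^{r+1}}{(\gamma+1)!}<\binom{t+r+1}{r+1}.$$
The last two steps use (1) and $r\le\gamma$. By the lower bound in Proposition 2.1(ii), this is possible only if $\deg\Gamma\le t$. ∎

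**Proof of Theorem 4.1.** We construct finite families $\mathcal V_0,\mathcal V_1,\dots$ of irreducible algebraic sets such that each family covers $A$. Let $\mathcal V_0=\{\mathbb C^\gamma\}$. The filled members of $\mathcal V_i$ are carried over to $\mathcal V_{i+1}$. For every other member $V$ there is a polynomial $Q$ of degree at most $e(\deg V)$ that vanishes on $A\cap V$ but not on $V$. We replace $V$ by the irreducible components of $V\cap\{Q=0\}$, if there are any. They cover $A\cap V$, and their dimension is smaller than that of $V$.

By induction, a member of $\mathcal V_i$ that is not filled has dimension at most $\gamma-i$. So all members of $\mathcal V_{\gamma+1}$ are filled. Let $\sigma_i$ be the sum of the degrees of the members of $\mathcal V_i$. Proposition 2.1(i) yields
$$\sigma_0=1,\qquad\sigma_{i+1}\le\sigma_i\,e(\sigma_i).\tag{2}$$

Let $W\supseteq A$ be the union of the members of $\mathcal V_{\gamma+1}$, and let $f$ be a gate. By Lemma 4.5 and the linearity of $t(\cdot)$,
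$$\deg\Gamma(W,f)\le\sum_{V\in\mathcal V_{\gamma+1}}t(\deg V)=t(\sigma_{\gamma+1}).$$
By Lemma 4.4, $f$ agrees on $W$ with a complex polynomial of degree at most $E(\sigma_{\gamma+1})$. By (1) and (2), this number is bounded by a polynomial in $L$ that depends only on $\gamma$. As $L\ge2$, it is at most $L^c$ for a suitable $c$. Finally, the points of $A$ and the values of $f$ on $A$ are real, so we may replace all coefficients by their real parts. ∎

### 4.2 The trimmed dynamic program

The next lemma selects representatives from an ordered list, in such a way that no entry is represented by a later one. It combines ideas from [3] and [25], and it is proved in Appendix A.

**Lemma 4.6** *Fix $\gamma\ge0$. Let $L,\rho,q$ be positive integers, and let $Y_1,\dots,Y_M\in\mathbb Z^\gamma$, where $M\le2^L$ and all entries have absolute value at most $2^L$. In time polynomial in $M,L,\rho,q$ one can compute a set $J\subseteq\{1,\dots,M\}$ with the following properties.*

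*(i) $|J|$ is bounded by a polynomial in $L,\rho,q$.*

*(ii) For every $j$ and every real polynomial $P$ of degree at most $\rho$, there is an $i\in J$ with $i\le j$ and $|P(Y_j)|\le2^{1/q}|P(Y_i)|$. In particular, $1\in J$.*

Let $c$ be the constant of Theorem 4.1, with $c=0$ if $\gamma=0$. Put
$$q=\lceil2(L+1)n/\varepsilon\rceil,\qquad\Delta=1+1/q,\qquad\rho=L^{c+1}.\tag{3}$$
Define $\lambda(0)=-1$ and $\lambda(s)=\lfloor q\log s\rfloor$ for $s\ge1$. This number can be read off from the binary length of $s^q$. Two states lie in the same *box* if their cores have the same $s_\ell$ whenever $d_\ell=0$, and the same $\lambda(s_\ell)$ in all other coordinates. The registers play no role in this definition.

**Observation 4.7** *The states of $\mathcal S_k$ lie in at most $(qL+2)^\beta$ boxes. Two states in the same box have $[D,\Delta]$-close cores.*

**Proof.** The count follows from T.4(ii) and (iii). Suppose that $\lambda(s)=\lambda(s')$. Then either $s=s'\in\{0,1\}$, or $s,s'\ge2$ and $s'\le2^{1/q}s$. In the second case, $2^{1/q}s$ is at most $\Delta s$ and also at most $s^\Delta$. The roles of $s$ and $s'$ are symmetric. ∎

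Figure 1 shows the algorithm. Every retained state stores a run that leads to it. Clearly $\mathcal T_k\subseteq\mathcal U_k\subseteq\mathcal S_k$, so Lemma 4.6 is applicable in Line 7.

```
1  T_0 := S_0
2  For k = 1 to n do
3      U_k := all successors of states in T_{k-1} under admissible a in A_k
4      T_k := empty set
5      For every box that meets U_k do
6          List its states in U_k as (S_1,Y_1),...,(S_M,Y_M),
           in non-increasing quasi-linear order of the cores
7          Compute J from Y_1,...,Y_M by Lemma 4.6
8          Add the states (S_i,Y_i) with i in J to T_k
9  Output a state of T_n with the best value of G
```

Figure 1: The trimmed dynamic program for a DP-tolerant problem.

**Lemma 4.8** *The algorithm runs in time polynomial in $|I|$ and $1/\varepsilon$.*

**Proof.** The size of $\mathcal T_0$ is polynomial by T.4(i). For $k\ge1$, Observation 4.7 and Lemma 4.6(i) bound $|\mathcal T_k|$ by a polynomial in $L$ and $q$ that does not depend on $k$. Furthermore, $|\mathcal U_k|\le|\mathcal T_{k-1}|\,|\mathcal A_k|$. By T.4 and Lemma 4.6, every line takes polynomial time. ∎

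For a sequence $w=(a_{k+1},\dots,a_n)$ of decisions, let $F_w$ and $R_w$ be the compositions of the corresponding transitions. Put $G_w(S,Y)=G(F_w(S),R_w(Y))$. The sequence is *admissible* at a state if each of its decisions is admissible when its turn comes.

**Lemma 4.9** *Let $w$ be admissible at $(S,Y)\in\mathcal U_k$. Then $w$ is admissible at some $(S',Y')\in\mathcal T_k$ for which*

- *$G_w(S',Y')\ge\Delta^{-L-1}G_w(S,Y)$, in a maximization problem;*
- *$G_w(S',Y')\le\Delta^{L}G_w(S,Y)$, in a minimization problem with $\gamma=0$.*

**Proof.** Let $(S,Y)$ be entry $j$ in the list of its box. For every $i\le j$ we have $S\preceq_{qua}S_i$, and hence $S\sqsubseteq_\Delta S_i$ by Observation 4.7. Applying T.1 and T.2 along $w$ shows that $w$ is admissible at $(S_i,Y_i)$ and that
$$F_w(S)\sqsubseteq_\Delta F_w(S_i)\qquad\text{for all } i\le j.\tag{4}$$
Since $(S_i,Y_i)\in\mathcal S_k$, it follows that $F_w(S_i)\in\mathcal C$ and $R_w(Y_i)\in\mathcal Y$ for $i\le j$. If $\gamma=0$, we take the first entry of the list, and both claims follow from (4) and T.3(i).

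Now consider a maximization problem with $\gamma\ge1$. Concatenating the circuits of the decisions in $w$ gives a ring circuit for $R_w$. Since $w$ is admissible at the first $j$ entries of the list, T.4(ii) shows that this circuit is $L$-short at every point of $A=\{Y_1,\dots,Y_j\}$.

Let $P$ be the polynomial that T.3(ii) provides for $F_w(S)$ and $R_w(Y)$. By Theorem 4.1, the function $P\circ R_w$ agrees on $A$ with a real polynomial of degree at most $L\cdot L^c=\rho$. So Lemma 4.6(ii) gives an $i\in J$ with $i\le j$ and $|P(R_w(Y))|\le\Delta|P(R_w(Y_i))|$. Using (4) and both parts of T.3, we obtain
$$
\begin{aligned}
G_w(S_i,Y_i)&\ge\Delta^{-L}\,G(F_w(S),R_w(Y_i))\ \ge\ \Delta^{-L}\,|P(R_w(Y_i))|\\
&\ge\Delta^{-L-1}\,|P(R_w(Y))|\ =\ \Delta^{-L-1}\,G_w(S,Y).
\end{aligned}
$$
The state $(S_i,Y_i)$ belongs to $\mathcal T_k$. ∎

**Proof of Theorem 3.3.** For (i), let $a_1,\dots,a_n$ be the decisions of an optimal run. We claim that for every $k$, the set $\mathcal T_k$ contains a state at which $(a_{k+1},\dots,a_n)$ is admissible and leads to a value of at least $\Delta^{-k(L+1)}G_{\max}$. For $k=0$ take the initial state of the run. To pass from $k-1$ to $k$, apply $a_k$ and then Lemma 4.9. For $k=n$ the claim proves (i), because (3) gives
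$$\Delta^{n(L+1)}\le \exp(\varepsilon/2)\le1+\varepsilon.$$
Statement (ii) follows in the same way from the second part of Lemma 4.9.

For (iii), observe that Lines 1–8 do not use the objective. The function $G'=G_{\max}-G$ is a polynomial of degree at most $L$ in the registers, and it is non-negative on $\mathcal Y$. It therefore satisfies T.3 as an objective to be maximized. By the argument for (i), some state in $\mathcal T_n$ has
$$G_{\max}-G\ \ge\ \frac{G_{\max}-G_{\min}}{1+\varepsilon}\ \ge\ (1-\varepsilon)(G_{\max}-G_{\min}).$$
Line 9 returns a state that is at least as good, and it does not need to know $G_{\max}$. In all three cases, Lemma 4.8 bounds the running time. ∎

## 5 Subtraction-free problems and polynomial problems

This section describes two classes for which only T.4(i) and (ii) have to be checked. In both classes the first coordinate of the core may be a *resource*. This means that for every decision $a$, both $H_a$ and the first component of $F_a$ are non-decreasing functions of $s_1$ alone. A knapsack capacity is an example. Another is the load of a machine on which every accepted job must meet its deadline.

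**Lemma 5.1** *Let $f$ be a gate of a subtraction-free circuit, let $\Delta>1$, and let $S,S'\in\mathbb N^\beta$ satisfy $s'_\ell\le(s_\ell)^\Delta$ for all $\ell$. Then $f(S')\le f(S)^\Delta$.*

**Proof.** The claim holds for the inputs. It holds for the constants because $x\le x^\Delta$ for $x\in\mathbb N$. The four operations are non-decreasing on non-negative numbers. The map $x\mapsto x^\Delta$ commutes with $\times$, $\min$ and $\max$, and it satisfies $x^\Delta+z^\Delta\le(x+z)^\Delta$. The claim follows by induction along the circuit. ∎

**Theorem 5.2** *(Subtraction-free problems)*
*Let $\gamma=0$, and assume T.4(i) and (ii). Suppose that all $F_a$ and $G$ are computed by subtraction-free circuits, and that $G_{\max}\le2^L$. Suppose also that all $H_a$ are zero, or that the first coordinate is a resource. Then both minimizing and maximizing $G$ have an FPTAS.*

**Proof.** Take $D=[\infty,\dots,\infty]$, so that T.4(iii) is void, and let $\preceq_{dom}$ be equality. If all $H_a$ are zero, let $S\preceq_{qua}S'$ hold for all pairs. Otherwise let it mean $s'_1\le s_1$. The transitions preserve closeness by Lemma 5.1. They preserve $\preceq_{qua}$ trivially in the first case, and by the definition of a resource in the second. This gives T.1, and T.2 is immediate.

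For $[D,\Delta]$-close $S,S'\in\mathcal C$ and $1<\Delta\le2$, Lemma 5.1 yields
$$G(S')\le G(S)^\Delta\le2^{L(\Delta-1)}G(S)\le\Delta^LG(S).$$
The same holds with $S$ and $S'$ exchanged. So T.3 holds for both directions of optimization, and Theorem 3.3 applies. ∎

**Theorem 5.3** *(Polynomial problems)*
*Assume T.4(i) and (ii). Suppose that there is no core, or that the core consists of a single resource. Let $G$ be a polynomial of degree at most $L$ in the registers. Then maximizing $|G|$ has an FPTAS, and minimizing $G$ has the guarantee of Theorem 3.3(iii).*

**Proof.** Without a core, T.1 and T.2 are trivial. Otherwise take $D=[1]$, and let both $S\preceq_{dom}S'$ and $S\preceq_{qua}S'$ mean $s'_1\le s_1$. Then $\sqsubseteq_\Delta$ is this same relation, and T.1 and T.2 follow from the definition of a resource. The function $|G|$ does not depend on the core and satisfies T.3. Now apply Theorem 3.3(i) and (iii). ∎

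The objective in Theorem 5.3 may also be given by a ring circuit of any degree that is $L$-short on $\mathcal Y$. One extra phase then writes its value into a register.

## 6 Examples of DP-tolerant problems

### 6.1 Switched linear systems under a budget

**The problem.** Fix a dimension $\gamma$. We are given a vector $Y_0\in\mathbb Z^\gamma$, a budget, and an integer polynomial $P$ with exponents written in unary. For each period $k=1,\dots,n$ there is a list of integer $\gamma\times\gamma$ matrices, each with a cost in $\mathbb N$. We must choose one matrix $M_k$ per period, within the budget, so as to maximize $|P(M_n\cdots M_1Y_0)|$. A typical $P$ is the squared Euclidean norm.

Wu & He [26] study exact algorithms for convex objectives without a budget. With a budget, the case $\gamma=2$ already contains the knapsack problem, since a triangular matrix with unit diagonal can add a profit to one coordinate.

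**The dynamic program.** The resource is the money spent so far, and the registers hold the current vector. Here it is unsafe to keep just one of two close vectors by a fixed rule. For large $N$ the vectors $[N,N+1]$ and $[N+1,N]$ are arbitrarily close, and yet either one can be sent to zero by a matrix that does not send the other to zero.

**Tolerance.** Each phase adds only polynomially many bits to the registers. So T.4(i) and (ii) hold, and Theorem 5.3 applies.

**Corollary 6.1** *In every fixed dimension, this problem has an FPTAS that respects the budget exactly. The entries of the matrices and the coefficients of $P$ may have arbitrary signs.* ∎

### 6.2 Product of the completion times on two machines

**The problem.** Jobs with positive integer processing times $p_1\le\dots\le p_n$ are to be scheduled without preemption on two identical machines. The objective is to minimize the product $\prod_jC_j$ of the completion times.

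**The dynamic program.** On each machine, processing the jobs in order of index without idle time minimizes the $i$-th completion time for all $i$ simultaneously. We start from $[0,0,1]$. Phase $k$ maps $[s_1,s_2,s_3]$ to
$$[s_1+p_k,\ s_2,\ s_3(s_1+p_k)]\qquad\text{or}\qquad[s_1,\ s_2+p_k,\ s_3(s_2+p_k)],$$
and $G=s_3$.

**Tolerance.** The degree condition of [24] would require $d_3+d_1\le d_3$. This forces $d_1=0$, although $s_1$ may take exponentially many values. However, the program is subtraction-free and all its numbers are at most $(\sum_jp_j)^n$. So Theorem 5.2 applies.

**Corollary 6.2** *The problem $P2\,||\prod C_j$ has an FPTAS.* ∎

### 6.3 Completion time variance

**The problem.** Jobs with processing times $p_1\le\dots\le p_n$, where $n\ge2$, are scheduled on one machine so as to minimize $G=n\sum_jC_j^2-(\sum_jC_j)^2$. An FPTAS is known [5, 23]. Section 9 of [24] contrasts this problem with minimizing the squared difference of the two sides of a partition, which has no FPTAS unless $\mathcal P=\mathcal{NP}$. It leaves open how to distinguish the two objectives formally.

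**The dynamic program.** Some optimal schedule has no idle time, starts with job $n$, and has processing times that first decrease and then increase [11, 21]. We build such a schedule outwards from time 0. Phase $k$ attaches job $k$ at the left or the right end, and phase $n$ allows only the left end. Four registers hold the two ends of the schedule, $\sum C_j$ and $\sum C_j^2$. All transitions are polynomials, and all numbers are short.

**Tolerance.** In every run, the smallest and the largest completion time differ by exactly $p=p_1+\dots+p_{n-1}$. Since $G/n$ is the sum of the squared deviations from the mean, we have $np^2/2\le G\le n^2p^2/4$. Hence $G_{\max}\le\frac n2G_{\min}$, and Theorem 3.3(iii) with accuracy $\varepsilon/n$ is an FPTAS. The same argument proves the following general statement.

**Corollary 6.3** *Under the assumptions of Theorem 3.3(iii), minimizing a non-negative $G$ has an FPTAS whenever $G_{\max}\le\pi(|I|)\,G_{\min}$ for a fixed polynomial $\pi$.* ∎

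Completion time variance satisfies this sufficient condition, and the partition variant does not.

## 7 Discussion of DP-tolerance

### 7.1 Exponentially many decisions and long states

Section 9 of [24] points out that benevolence excludes decisions that range over an interval given in binary. For polynomial programs without tests we can allow such decisions. The states may then even have exponential length, as long as the objective values are short.

**Theorem 7.1** *Fix $\gamma\ge1$. Let an instance $I$ consist of*

- *a vector $Y_0\in\mathbb Z^\gamma$ and non-empty lists $\mathcal A_1,\dots,\mathcal A_n$,*
- *for every $a$ in these lists, a ring circuit $R_a:\mathbb Z^{\gamma+1}\to\mathbb Z^\gamma$ and a bound $B_a\in\mathbb N$ in binary,*
- *a ring circuit $P:\mathbb Z^\gamma\to\mathbb Z$ and a positive integer $L$ in unary.*

*In phase $k$, a run chooses $a\in\mathcal A_k$ and $u\in\{0,\dots,B_a\}$, and sets $Y_k=R_a(Y_{k-1},u)$. Suppose that $|P(Y_n)|\le2^L$ for every run. Then maximizing $|P(Y_n)|$ has an FPTAS with running time $(|I|/\varepsilon)^{O(\gamma)}$.*

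**Proof.** Let $N_k=\prod_{j>k}\sum_{a\in\mathcal A_j}(B_a+1)$ be the number of ways to continue after phase $k$. Put
$$b=1+\lceil\log N_0\rceil,\qquad m=2\lceil b/\varepsilon\rceil,\qquad K=mL+b.$$
Define functions on $\mathbb Z^\gamma$ by
$$\Psi_n(Y)=P(Y)^m,\qquad\Psi_{k-1}(Y)=\sum_{a\in\mathcal A_k}\ \sum_{u=0}^{B_a}\Psi_k(R_a(Y,u)).\tag{5}$$
Thus $\Psi_k(Y)$ is the sum of $P(Y_n)^m$ over all continuations from $Y$. If $Y$ is reachable in phase $k$, then $0\le\Psi_k(Y)<2^K$, since $m$ is even.

We compute all $\Psi_k$ modulo $2^K$. Call a polynomial in $(Y,u)$ *reduced* if its coefficients lie in $\{0,\dots,2^K-1\}$ and its degree in each variable is less than $2K$. It *represents* a function if the two are congruent modulo $2^K$ at all integer points. By the division in Lemma 4.2, the sum, difference and product of two reduced polynomials can be represented by a reduced polynomial in time $K^{O(\gamma)}$. Going through the circuits gate by gate, we obtain representatives of $P^m$ and of all $R_a$.

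Integer polynomials preserve congruences. Hence substitution turns a representative of $\Psi_k$ into one of $\Psi_k(R_a(Y,u))$, using $K^{O(\gamma)}$ such operations. To sum it over an interval $x\le u\le x'$, we need the power sums $\theta_j=\sum_{u=x}^{x'}u^j$ for $j<2K$. They are found exactly from
$$(x'+1)^{j+1}-x^{j+1}=\sum_{i=0}^j\binom{j+1}{i}\theta_i.$$
So (5) yields representatives of $\Psi_n,\dots,\Psi_0$ within the stated time.

Now we construct a run, storing each $Y_k$ modulo $2^K$. Suppose that $Y_{k-1}$ has been reached. For any $a\in\mathcal A_k$ and any subinterval of $\{0,\dots,B_a\}$, the sum of $\Psi_k(R_a(Y_{k-1},u))$ over that interval lies in $[0,2^K)$. We can compute its residue, and therefore its exact value. Choose the $a$ with the largest average over $\{0,\dots,B_a\}$. Then halve the interval repeatedly, always keeping a part with the larger average, until a single $u$ remains.

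By (5), this choice ensures $\Psi_k(Y_k)/N_k\ge\Psi_{k-1}(Y_{k-1})/N_{k-1}$. If $\mathrm{OPT}$ denotes the optimal value, then
$$P(Y_n)^m\ \ge\ \Psi_0(Y_0)/N_0\ \ge\ \mathrm{OPT}^m/N_0.$$
Since $N_0^{1/m}\le2^{\varepsilon/2}\le1+\varepsilon$, the run has the required quality. Its value is determined by its residue modulo $2^K$, because $K\ge L+2$. ∎

### 7.2 Which operations guarantee an FPTAS

Let $\{+\}\subseteq\mathcal O\subseteq\{+,-,\times,\min,\max\}$. An *$\mathcal O$-program* is a dynamic program without tests, with a fixed number of integer coordinates and with one non-negative initial state. Its transitions and its objective are $\mathcal O$-circuits, and all these data can be listed in polynomial time. We require that the circuits are $L$-short along every run, for a polynomial $L$, and that the objective is non-negative on all final states.

Our hardness proofs use the $\mathcal{NP}$-hard partition problem [19]. Given positive integers $p_1,\dots,p_n$ with sum $2b$, it asks whether some subset has sum $b$.

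**Theorem 7.2** *Assume $\mathcal P\ne\mathcal{NP}$.*

*(i) All minimization $\mathcal O$-programs have an FPTAS if and only if $\mathcal O$ does not contain subtraction.*

*(ii) All maximization $\mathcal O$-programs have an FPTAS if and only if $\mathcal O$ does not contain subtraction or $\mathcal O\subseteq\{+,-,\times\}$.*

**Proof.** The positive statements follow from Theorems 5.2 and 7.1. In each remaining case we give a program for which it is $\mathcal{NP}$-hard to decide whether the optimum is zero. This rules out any multiplicative guarantee.

For (i), we linearize the example in Section 9.1 of [24]. Start from $[0,0]$, and let phase $k$ map $[x,z]$ to
$$[x+p_k,\ z+2p_kx+p_k^2]\qquad\text{or}\qquad[x-p_k,\ z-2p_kx+p_k^2].$$
The numbers $p_k$ and $p_k^2$ are constants, and $2p_kx$ is obtained by repeated doubling and adding. So only $+$ and $-$ are used. Every state satisfies $z=x^2$, and the minimum of $z$ is zero exactly if a partition exists.

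For (ii), suppose that $\mathcal O$ contains $-$ and one of $\min,\max$. Then both are available, because $\min\{x,z\}+\max\{x,z\}=x+z$. Keep only the coordinate $x$, and let $G=\max\{0,\,1-\max\{x,-x\}\}$. The maximum of $G$ is 1 if a partition exists, and 0 otherwise. ∎

### 7.3 Assumptions that cannot be dropped

*Short objective values are needed*, even for $\mathcal O=\{+,\times\}$. Let $s_1$ and $s_2$ be the sums of the two sides in the partition problem. Compute $s_1s_2$, and square it in each of $r$ further phases, where $r=\lceil2\log b\rceil$. A partition has $s_1s_2=b^2$, and every other run has $s_1s_2\le b^2-1$. Since $(1-b^{-2})^{2^r}<1/2$, finding a run within a factor 2 of the maximum is $\mathcal{NP}$-hard.

*The tests may not read the registers.* With the register $x$ from Theorem 7.2, the test $x^2\le0$ in a last phase can be passed exactly if a partition exists.

*The registers may not read the core.* A subtraction-free core can compute a subset sum $s$, and then the three numbers $\max\{s,b-1\}$, $\max\{s,b\}$ and $\max\{s,b+1\}$. The combination
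$$\max\{s,b-1\}-2\max\{s,b\}+\max\{s,b+1\}$$
equals 1 for $s=b$ and 0 for every other integer $s$. If a register could receive this value, then approximating its maximum would be $\mathcal{NP}$-hard. A core that is itself updated by short ring circuits causes no such difficulty, since it can be duplicated among the registers.

## 8 Conclusion

We have extended Woeginger's theorem from DP-benevolent to DP-tolerant problems. For integer dynamic programs of fixed dimension whose numbers have polynomial length, the degree condition is unnecessary. For maximizing a non-negative objective with polynomial transitions, the sign condition is unnecessary too.

When registers are present, the exponent in the running time of Theorem 3.3 grows very quickly with $\gamma$, because of Proposition 2.1(iii) and the recursion (2). Theorem 7.1 achieves an exponent $O(\gamma)$, but only without tests. It remains open whether such an exponent is possible under a resource constraint, and how small the constant $c$ in Theorem 4.1 can be.

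## A Appendix: Proof of the technical lemma

**Proof of Lemma 4.6.** Put $m=Lq$. Let $v_j\in\mathbb Z^N$ be the vector of the values at $Y_j$ of all monomials of degree at most $m\rho$. Then $N\le(m\rho+1)^\gamma$, and all entries have absolute value at most $2^{Lm\rho}$. The constant monomial ensures that $v_j\ne0$.

We scan $j=1,\dots,M$, starting with $J=\emptyset$. Let $C=\sum_{i\in J}v_iv_i^{\mathsf T}$ for the current set $J$. We *reject* $j$ if the system $Cx=v_j$ has a solution and this solution satisfies $v_j^{\mathsf T}x\le1$. Otherwise we add $j$ to $J$. Since $C$ is symmetric, the number $v_j^{\mathsf T}x$ does not depend on the choice of the solution. Each step takes polynomial time by Gaussian elimination over the rationals. The index 1 is never rejected.

For (ii), we take $i=j$ if $j\in J$. If $j$ was rejected, put $c_i=v_i^{\mathsf T}x$ for the indices $i\in J$ with $i<j$. Then
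$$v_j=\sum_ic_iv_i\qquad\text{and}\qquad\sum_ic_i^2=x^{\mathsf T}Cx=v_j^{\mathsf T}x\le1.$$
Since $P^m$ has degree at most $m\rho$, it follows that $P(Y_j)^m=\sum_ic_iP(Y_i)^m$. This sum has at most $2^L$ terms, and $|c_i|\le1$. Hence $|P(Y_j)|^m\le2^L\max_i|P(Y_i)|^m$. Taking $m$-th roots proves (ii).

For (i), let $\Phi(C)$ be the product of the non-zero eigenvalues of $C\neq 0$. Up to sign, it is a coefficient of the characteristic polynomial of the positive semidefinite integer matrix $C$. So it is a positive integer, and
$$0\le\log\Phi(C)\le N\log(\operatorname{trace}C)\le N(L+\log N+2Lm\rho).$$
When an index $j$ is added to $J$, there are two cases. If $v_j$ is not in the range of $C$, then the rank of $C$ increases, and this happens at most $N$ times. Otherwise the range stays the same. The determinant formula for a rank-one update, applied on this range, then shows that $\Phi(C)$ is multiplied by $1+v_j^{\mathsf T}x>2$. So at most $N(L+\log N+2Lm\rho)$ indices are added while the rank keeps any one value. Altogether,
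$$|J|\le N+N^2(L+\log N+2Lm\rho),$$
which is polynomial in $L,\rho,q$ for fixed $\gamma$. ∎

## References

[1] T. Alon and N. Halman, 2021. Automatic generation of FPTASes for stochastic monotone dynamic programs made easier, *SIAM Journal on Discrete Mathematics 35*.

[2] T. Alon and N. Halman, 2022. Strongly polynomial FPTASes for monotone dynamic programs, *Algorithmica 84*.

[3] A. Barvinok, 2014. Thrifty approximations of convex bodies by polytopes, *International Mathematics Research Notices 2014*, 4341–4356.

[4] E. Bombieri and J. Pila, 1989. The number of integral points on arcs and ovals, *Duke Mathematical Journal 59*, 337–357.

[5] X. Cai, 1995. Minimization of agreeably weighted variance in single machine systems, *European Journal of Operational Research 85*, 576–592.

[6] M. Chardin, 1989. Une majoration de la fonction de Hilbert et ses conséquences pour l'interpolation algébrique, *Bulletin de la Société Mathématique de France 117*, 305–318.

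[7] J.A. De Loera, R. Hemmecke, M. Köppe, and R. Weismantel, 2006. Integer polynomial optimization in fixed dimension, *Mathematics of Operations Research 31*, 147–153.

[8] J.A. De Loera, R. Hemmecke, M. Köppe, and R. Weismantel, 2008. FPTAS for optimizing polynomials over the mixed-integer points of polytopes in fixed dimension, *Mathematical Programming 115*, 273–290.

[9] B. Doerr, A. Eremeev, F. Neumann, M. Theile, and C. Thyssen, 2011. Evolutionary algorithms and dynamic programming, *Theoretical Computer Science 412*, 6020–6035.

[10] T.W. Dubé, 1990. The structure of polynomial ideals and Gröbner bases, *SIAM Journal on Computing 19*, 750–773.

[11] S. Eilon and I.G. Chowdhury, 1977. Minimising waiting time variance in the single machine problem, *Management Science 23*, 567–575.

[12] N. Halman, D. Klabjan, C.-L. Li, J. Orlin, and D. Simchi-Levi, 2014. Fully polynomial time approximation schemes for stochastic dynamic programs, *SIAM Journal on Discrete Mathematics 28*, 1725–1796.

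[13] N. Halman and G. Nannicini, 2019. Toward breaking the curse of dimensionality: an FPTAS for stochastic dynamic programs with multidimensional actions and scalar states, *SIAM Journal on Optimization 29*, 1131–1163.

[14] D.R. Heath-Brown, 2002. The density of rational points on curves and surfaces, *Annals of Mathematics 155*, 553–598.

[15] J. Heintz, 1983. Definability and fast quantifier elimination in algebraically closed fields, *Theoretical Computer Science 24*, 239–277.

[16] R. Hildebrand, 2026. A short proof of a range-relative FPTAS for polynomial integer optimization over bounded polyhedra, arXiv:2610.29573.

[17] L.T. Hoa, 2008. Finiteness of Hilbert functions and bounds for Castelnuovo–Mumford regularity of initial ideals, *Transactions of the American Mathematical Society 360*, 4519–4540.

[18] O. Ibarra and C.E. Kim, 1975. Fast approximation algorithms for the knapsack and sum of subset problems, *Journal of the ACM 22*, 463–468.

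[19] R.M. Karp, 1972. Reducibility among combinatorial problems, in: R.E. Miller and J.W. Thatcher (eds.), *Complexity of Computer Computations*, Plenum Press, New York.

[20] S. Mittal and A.S. Schulz, 2013. A general framework for designing approximation schemes for combinatorial optimization problems with many objectives combined into one, *Operations Research 61*, 386–397.

[21] L. Schrage, 1975. Minimizing the time-in-system variance for a finite jobset, *Management Science 21*, 540–543.

[22] M. Sombra, 1997. Bounds for the Hilbert function of polynomial ideals and for the degrees in the Nullstellensatz, *Journal of Pure and Applied Algebra 117/118*, 565–599. Theorem numbering as in arXiv:alg-geom/9610006.

[23] G.J. Woeginger, 1999. An approximation scheme for minimizing agreeably weighted variance on a single machine, *INFORMS Journal on Computing 11*, 211–216.

[24] G.J. Woeginger, 2000. When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)?, *INFORMS Journal on Computing 12*, 57–74. Numbering as in the report version, ECCC TR01-084.

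[25] D.P. Woodruff and T. Yasuda, 2022. High-dimensional geometric streaming in polynomial space, *Proceedings of the 63rd IEEE Symposium on Foundations of Computer Science*; arXiv:2204.03790.

[26] Z. Wu and Q. He, 2018. Optimal switching sequence for switched linear systems, arXiv:1805.04677.
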